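# Shooting policies with guaranteed returns when targets arrive and depart

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single Red shoots at independent Markovian Blue targets, risks her own death in doing so, and may disengage. Glazebrook, Kirkbride, Mitchell, Gaver and Jacobs showed that an index policy is optimal for her when the Blues are all present at the outset and remain until engaged. For Blues which may leave while not under fire, they proposed an index heuristic. We show that no policy based on time-independent indices of individual Blues can then guarantee a positive fraction of the optimal return, and we construct policies which do. Our Blues have finite state spaces, independent arrival times with arbitrary known laws, and geometric departures while not under fire. When they share a departure probability, Red can secure 1/7 of the optimal return, whatever the risks, the discount rate $\beta$ and the number of Blues. Without arrivals she can secure 0.22 of it for a shared positive departure probability, and 1/6 for unequal ones. With arrivals and unequal probabilities together, the guarantee weakens logarithmically in $1/(1-\beta)$. All guarantees hold up to an arbitrarily small additive error, and the computation is polynomial in the data and in $1/(1-\beta)$.

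## 1 Introduction

In a multi-armed bandit problem, one resource is shared over time among projects which change state only when they receive it. Gittins and Jones (1974) showed that each project can be given an *index*, computed from that project alone, such that it is optimal always to serve a project of largest index. Nash (1980) extended the theory to returns with a multiplicative dependence between projects, and Whittle (1981) extended it to time-homogeneous streams of new projects. When unserved projects also change state, we have the *restless bandits* of Whittle (1988), which are intractable in general (Papadimitriou and Tsitsiklis (1999)).

Glazebrook *et al.* (2006) applied Nash's theory to air defence. The resource is a shooter (Red), the projects are targets (Blues), and any shot may cost Red her life. Their Theorem 1 states that, against a fixed collection of Blues, Red should shoot at a Blue of largest index until all indices are below the value of disengagement. In Comment (d) on that theorem they allow each Blue not under fire to leave with probability $\eta$ per period. The problem is then restless. They suggest a modified index and expect it to do well, but give no performance bound. Their treatment of arrivals concerns stationary streams without such departures.

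Several results on impatient projects are available. Glazebrook *et al.* (2004) and Ayesta, Jacko and Novak (2011) develop index heuristics, and Verloop (2016) proves asymptotic optimality of priority rules as the numbers of servers and projects grow together. For unit-length tasks with geometric departures, Cygan *et al.* (2013) guarantee 0.709 of the optimum and Segev (2022) gives a quasi-polynomial approximation scheme. Guha, Munagala and Shi (2010) obtain constant factors for certain other restless bandits under the average reward criterion.

Two lines of work are closest to ours. Xu, Ghuge and Perez-Salazar (2026) guarantee about 0.316 of the optimum for tasks with general service and expiry times. Their tasks are all present initially, and each is selected at most once and cannot be interrupted. Gupta *et al.* (2011) and Ma (2018) treat general Markov projects which can be interrupted and resumed within a finite horizon, Ma's guarantee being 4/27. Their projects neither arrive nor leave. We do not improve the constants for those models.

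Our aim is a guarantee for problems which combine the following features. We know of no earlier constant-factor guarantee for them, even in the setting of Comment (d).

(1) Each Blue is an arbitrary finite Markov chain with non-negative returns, which Red may engage, leave and engage again;

(2) The danger to Red depends on the Blue she engages and on its state, and she may disengage;

(3) A Blue may leave, with a constant probability per period, whenever it is not under fire;

(4) Blues arrive at independent times, whose laws need have no stationarity.

Section 2 gives the model and the main theorem. In Section 3 we derive three policies from a linear programming relaxation. The central idea is to describe each Blue's relaxed schedule by the waiting time which precedes each of its shots. Geometric departures then allow these schedules to be replaced by uninterrupted bursts of fire, whose total demand on Red is bounded by a convolution of the relaxed demand. Section 4 shows that time-independent index policies carry no constant guarantee, and that the relaxation can be arbitrarily weak when arrivals are combined with unequal departure probabilities. The longer proofs are in the appendix.

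## 2 A General Model for a Conflict with Arrivals and Departures

Red faces $N$ Blues and takes a decision at each epoch $t\in\mathbb N=\{0,1,\dots\}$ until she dies or disengages.

(i) Blue $j$ has a finite state space $\Omega_j$. It arrives in state $x_j$ at a random time $a_j\in\mathbb N\cup\{\infty\}$ of known law, and may be engaged from epoch $a_j$ onwards;

(ii) At each epoch Red shoots at one Blue which is present, holds her fire, or disengages. Disengagement at $t$ earns $\beta^tR_d$ and ends the conflict, where $R_d\ge0$ and $\beta\in(0,1)$;

(iii) A shot at epoch $t$ at Blue $j$ in state $x$ earns $\beta^tR_j(x)\ge0$. The Blue moves to $x'\in\Omega_j\cup\{\omega_j\}$ with probability $P_j(x,x')$. A move to $\omega_j$ means that Red has been killed;

(iv) If Blue $j$ is present and not under fire at an epoch, it leaves for good at the end of that epoch with probability $\eta_j\in[0,1]$. Otherwise it keeps its state;

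(v) Arrival times, transitions and departures are generated independently. Red observes them as they occur.

Write $V$ for the supremum of Red's expected return over all policies. We call the conflict *closed* if $a_j=0$ for all $j$. Theorem 1 of Glazebrook *et al.* (2006) concerns closed conflicts with $\eta_j\equiv0$, and their Comment (d) concerns closed conflicts with $\eta_j\equiv\eta$.

Fix a planning horizon $T\ge1$, let $R^*$ be the largest of $R_d$ and the $R_j(x)$, and put

$$\theta=1-\beta,\qquad \epsilon_T=R^*\beta^T/\theta .$$

No policy earns more than $\epsilon_T$ from epoch $T$ onwards. The *data* are the parameters above, taken to be rational, with the arrival laws given by $P(a_j=t)$ for $t<T$.

**Theorem 1** *In each of the following cases, a randomised policy with expected return at least $cV-2\epsilon_T$ can be computed in time polynomial in $T$ and the size of the data.*

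*(i) If the $\eta_j$ are equal, with arbitrary arrival laws, then $c=1/7$.*

*(ii) If the conflict is closed and the $\eta_j$ are equal and positive, then $c=0.22$.*

*(iii) If the conflict is closed, with arbitrary $\eta_j$, then $c=1/6$.*

*(iv) If both the arrival laws and the $\eta_j$ are arbitrary, then $c=\{30+10\ln\lceil1/\theta\rceil\}^{-1}$.*

**Comments**

(a) Any $T\ge\theta^{-1}\ln\{2R^*/(\theta\epsilon)\}$ makes the additive error at most $\epsilon$. Each decision of the policies takes polynomial expected work, counting a uniform or geometric draw as one operation.

(b) In (i) and (iv) we prove the stronger bound $c\Phi-\epsilon_T$, where $\Phi$ is the value of the relaxation in Section 3.1. By Lemma 2, these two parts therefore remain true when $V$ is the value of a *forewarned* Red, who is told all arrival times at the outset.

(c) We do not claim that the constants are sharp. Against a forewarned Red, however, no constant above 1/2 is possible in (i), by the standard example from prophet inequalities. Take $\eta=1$, $R_d=0$ and two Blues, either of which kills Red when engaged. The first arrives at time 0 and yields 1. The second arrives at time 1 with probability $q$, and otherwise never, and yields $1/(\beta q)$. Then $V=1$, while a forewarned Red earns $2-q$.

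## 3 Shooting Policies from a Relaxed Problem

We use the notation

$$\rho_j=1-\eta_j,\qquad \gamma_j=\beta\rho_j,\qquad \delta_j=1-\gamma_j=\eta_j+\rho_j\theta ,$$

with $0^0=1$. The suffix $j$ is dropped when one Blue is under discussion. Sections 3.1 and 3.2 also apply when $\beta=1$, a case needed in Section 3.4.

### 3.1 A plan for each Blue

Following Whittle (1988), we require Red's capacity to be respected only in expectation. As in Gupta *et al.* (2011) and Ma (2018), there is one constraint for each epoch. A Blue which kills Red is regarded as occupying her for ever afterwards.

The variables $y_j(x,t)$, $v_j(x,t)$ and $z_t$ are non-negative, and are zero unless $0\le t<T$. They represent the probabilities that, at epoch $t$, Blue $j$ is engaged in state $x$, that it is present in state $x$ but not engaged, and that Red disengages. Put

$$A_j(t)=\sum_x y_j(x,t)+\sum_{s<t}\sum_x y_j(x,s)P_j(x,\omega_j),\qquad \Phi_j=\sum_{t,x}\beta^tR_j(x)y_j(x,t).$$

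Let $\Phi$ be the maximum of $\sum_j\Phi_j+R_d\sum_t\beta^tz_t$ subject to the following constraints for $0\le t<T$:

$$y_j(x,t)+v_j(x,t)=P(a_j=t)I(x=x_j)+\rho_jv_j(x,t-1)+\sum_{x'}y_j(x',t-1)P_j(x',x),\tag{1}$$

$$\sum_jA_j(t)+\sum_{s\le t}z_s\le1.\tag{2}$$

Here $I$ is an indicator. Inequality (2) then holds for every integer $t$, because its left side for $t\ge T$ is at most its value at $T-1$.

Fix an optimal solution. The *plan* for Blue $j$ treats that Blue in isolation. If the Blue is present in state $x$ at epoch $t$, the plan shoots with probability $y_j(x,t)/\{y_j(x,t)+v_j(x,t)\}$, where $0/0=0$.

Disengagement can be represented by fictitious Blues, simulated by Red, a shot at which earns $R_d$ and kills her. There are two ways to do this.

(D1) For each $t<T$, one such Blue arrives at $t$. Its plan shoots on arrival with probability $z_t$, and otherwise never. It may be given any departure probability.

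(D2) A single such Blue arrives at time 0 and never leaves. Its plan shoots at epoch $t$ with unconditional probability $z_t$.

In either case the fictitious Blues account exactly for the $z$-terms in (2) and in the objective. From now on they are counted among the Blues, so that

$$\Phi=\sum_j\Phi_j,\qquad \sum_jA_j(t)\le1\quad\text{for all }t.\tag{3}$$

Now run a Blue's plan *with departures switched off*, and number its shots $k=0,1,\dots$. Let $r_k$ be the undiscounted return of shot $k$. Let $d_k$, the *delay* of that shot, be the total number of epochs for which the Blue has waited before it. Shot $k$ is thus planned for epoch $a+k+d_k$.

If shot $k$ kills Red, we append notional shots with $d_l=d_k$ and $r_l=0$ for all $l>k$. If there is no shot $k$, we put $d_k=\infty$ and omit the term from all sums. The $d_k$ are non-decreasing, and the finite ones are less than $T$.

**Lemma 2**

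*(i) No policy, even a forewarned one, has expected return greater than $\Phi$ from the epochs before $T$.*

*(ii) For each Blue $j$,*

$$\Phi_j=E\sum_k\beta^{a+k}\gamma^{d_k}r_k,\qquad A_j(t)=E\sum_k\rho^{d_k}I(a+k+d_k=t).\tag{4}$$

*(iii) For every non-negative function $\varphi$ on the integers and every $t$,*

$$\sum_jE\sum_k\rho_j^{d_{jk}}\varphi(t-a_j-k-d_{jk})\le\sum_s\varphi(s).\tag{5}$$

The delay $d_k$ is determined by $a$, the outcomes of shots $0,\dots,k-1$ at the same Blue, and the plan's random numbers. Hence Red can find $d_k$ before firing shot $k$, whatever the epochs at which she actually fired the earlier shots. This permits the following operation.

A *burst with allowance $D$* fires at one Blue in consecutive epochs for as long as the next shot has $d_k\le D$. If it begins with shot 0, its length is

$$\tau(D)=\#\{k:d_k\le D\},$$

which is infinite if the burst kills Red.

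We suppose that each Blue's arrival time, successive shot outcomes, departure variables and associated random numbers are drawn in advance. We call these its *record*. Records of distinct Blues are independent.

### 3.2 Policy 1 – Blues call repeatedly

This policy suits conflicts in which waiting costs Red more through departures than through discounting. Take a set $J$ of Blues with $\eta_j>0$, and rates $b_j\in(0,1]$. Other Blues are ignored.

Think of Blue $j$ as receiving a *shock* with probability $\eta_j$ at the end of every epoch from its arrival onwards. It leaves at the first shock which finds it not under fire. Shocks under fire have no physical effect, and Red generates them herself. She therefore knows whether a Blue has yet received a shock.

For each $j\in J$, Red draws $U_j$ uniformly from $[0,1)$ and marks the ages $\lfloor(U_j+n)/b_j\rfloor$, $n\in\mathbb N$. Blue $j$ *calls* at epoch $a_j+u$ if $u$ is marked and the Blue has received no shock so far. A Blue is *pending* if it has had a call granted and fewer than $\tau_j(u)$ shots have been fired at it, where $u$ is the age of its latest granted call.

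At each epoch Red examines the calls in numerical order, and grants a call if no other Blue is pending. She then shoots at the pending Blue if there is one, and otherwise holds fire. At most one Blue is ever pending. It is present, since it has been under fire from its latest granted call onwards.

Write $h(w)=w\{1-\exp(-1/w)\}$.

**Theorem 3** *If $\kappa=\sum_{s\ge0}\max_{j\in J}b_j\rho_j^s\le1$, the expected return of Policy 1 is at least*

$$(1-\kappa)\sum_{j\in J}h(b_j/\delta_j)\,\Phi_j .$$

**Comment**

A plan may interrupt a Blue many times, and a constant loss at each interruption would destroy any guarantee. Under Policy 1, one granted call makes up for all earlier refusals. Calls become geometrically rarer with age, and this pays for the arrears.

### 3.3 Policy 2 – Each Blue calls at most once

Policy 1 is weak when departures are slow relative to discounting. In that case we allow each Blue only one call. We first give a general rule for accepting such calls.

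Consider a finite ordered list of *slots*, slot $n$ belonging to Blue $j(n)$. Each Blue calls in at most one of its slots. Its record determines the slot, together with the length $\tau$ and the non-negative return of the associated burst.

Red examines the slots in order, and can accept a call only if its slot is *open*. Whether a slot is open is determined by the earlier accepted calls and their lengths. We assume that there are functions $c_{mn}\ge0$ such that slot $n$ can fail to be open only if

$$\sum_{m<n,\ m\text{ accepted}}c_{mn}(\tau_m)\ge1.\tag{6}$$

Let $F_m$ be the event of a call in slot $m$, and define

$$W_m=E(\text{return of the burst};F_m),\qquad Q_{mn}=E\{c_{mn}(\tau_m);F_m\}+P(F_m)I\{j(m)=j(n)\}.$$

Working backwards through the list, compute

$$g_m=\max\Big(0,\;W_m-\sum_{n>m}Q_{mn}g_n\Big).\tag{7}$$

**Lemma 4** *Suppose that $\sum_{m<n}Q_{mn}\le K$ for every $n$. If Red accepts a call in slot $m$ exactly when the slot is open and $g_m>0$, her expected return is at least $\sum_mW_m/(1+K)$.*

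The quantity $g_m$ is the value of a call less a charge for the later calls it may exclude. The recursion and its analysis adapt the local ratio method of Bar-Noy *et al.* (2001) and the value function approximations of Rusmevichientong, Sumida and Topaloglu (2020).

Policy 2 is defined for $\beta<1$ and a set $J$ of Blues. For each $j\in J$, Red draws an age $u$ from the geometric law

$$\pi_j(u)=p_j(1-p_j)^u,\qquad p_j=\delta_j/(1+\delta_j).$$

She then draws an allowance $D$ with

$$P(D\ge d\mid u)=\begin{cases}1,&d\le u,\\ \tfrac12\gamma_j^{\,d-u},&d>u.\end{cases}\tag{8}$$

If the Blue is still present at epoch $a_j+u$, it calls for an immediate burst with allowance $D$.

The slots are the pairs $(t,j)$ with $t<T$ and $j\in J$, in lexicographic order. Calls at later epochs are ignored. Slot $(t,j)$ is open unless a burst accepted in an earlier slot occupies epoch $t$. Thus (6) holds with $c_{(s,i),(t,j)}(\tau)=I(s+\tau>t)$. Red accepts calls as in Lemma 4.

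**Theorem 5** *Put*

$$\kappa_1=\sum_{s\ge0}\max_{j\in J}\pi_j(s)\rho_j^s,\qquad \kappa_2=\max_{j\in J}\frac{\delta_j}{2\theta},\qquad K=\min(1,\kappa_1)+\kappa_1+\kappa_2 .$$

*The expected return of Policy 2 is at least $\{2(1+K)\}^{-1}\sum_{j\in J}\Phi_j-\epsilon_T$.*

### 3.4 Policy 3 – Closed conflicts

In a closed conflict we can use the familiar reading of the discount rate as a survival probability. Define the *undiscounted version* of the conflict by replacing $\beta$ with 1, and adding an independent probability $\theta$ that Red is killed after each shot. Let $\Phi'$ be the value of its relaxation.

**Lemma 6** *For a closed conflict, $\Phi'\ge V-\epsilon_T$. Moreover, any policy for the undiscounted version can be simulated in the original conflict with the same expected return.*

Policy 3 is defined for the undiscounted version, using its plans and representation (D2). Let $L_j$ be the number of waiting epochs which Blue $j$ would survive, so that $P(L_j\ge s)=\rho_j^s$. Red draws an allowance $D_j$ with

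$$P(D_j=d)=\tfrac12\eta_j\rho_j^{\lceil d/2\rceil}\quad(0\le d<2T),\qquad P(D_j=2T)=\tfrac12\rho_j^T.\tag{9}$$

These probabilities sum to $\tfrac12(1+\rho_j)(1-\rho_j^T)+\tfrac12\rho_j^T\le1$. With the remaining probability the Blue is ignored.

The slots are the pairs $(d,j)$ with $0\le d\le2T$, in lexicographic order. Blue $j$ calls in slot $(d,j)$ if $D_j=d$ and $L_j\ge s$, where $s=\lfloor d/2\rfloor$. Accepted bursts are fired one after another from time 0, each with its allowance. Slot $n=(d,j)$ is open if the earlier accepted bursts have total length at most $s$. Thus (6) holds with

$$c_{mn}(\tau)=\min(\tau,s+1)/(s+1).$$

Red accepts calls as in Lemma 4.

Red may reach an open slot at an epoch $t<s$, when she knows only whether $L_j\ge t$. If the Blue is present, she treats it as satisfying $L_j\ge s$ with probability $\rho_j^{s-t}$. Since $L_j$ is used nowhere else, this produces exactly the process just described, in law.

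**Theorem 7** *For a closed conflict with arbitrary $\eta_j$, the expected return of Policy 3 is at least $\Phi'/6$.*

### 3.5 Proof of Theorem 1

(i) Use (D1), giving the fictitious Blues the common departure probability $\eta$. Let $J$ contain all Blues and put $\xi=\eta/\delta$.

If $\xi\ge3/5$, use Policy 1 with $b=3\delta/10$. Then $\kappa=b/\eta\le1/2$, and the return is at least

$$\tfrac3{20}\{1-\exp(-10/3)\}\Phi\ge0.144\,\Phi\ge\Phi/7.$$

If $\xi<3/5$, use Policy 2. Here $\kappa_1=\delta/(\delta+\eta)=1/(1+\xi)$. Also $\delta(1-\xi)=\rho\theta\le\theta$, so $\kappa_2\le1/\{2(1-\xi)\}$. Hence

$$2(1+K)\le2+\frac4{1+\xi}+\frac1{1-\xi}\le7,$$

because the middle expression is convex and equals 7 at both $\xi=0$ and $\xi=3/5$.

In either case Red earns at least $\Phi/7-\epsilon_T$, and $\Phi\ge V-\epsilon_T$ by Lemma 2.

(ii) Apply Policy 1 to the undiscounted version, using (D1) and $b=3\eta/7$. In that version $\delta=\eta$ and $\kappa=3/7$. The return is at least

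$$\tfrac{12}{49}\{1-\exp(-7/3)\}\Phi'\ge0.22\,\Phi',$$

and Lemma 6 applies.

(iii) Combine Lemma 6 and Theorem 7.

(iv) Use (D2). Let $J_1=\{j:\eta_j<\theta\}$, let $J_2$ contain the other Blues, and write $\Phi^{(1)}$ and $\Phi^{(2)}$ for their contributions to $\Phi$.

On $J_1$ we have $\theta\le\delta_j\le2\theta$, so $p\le p_j\le2p$ with $p=\theta/(1+\theta)$. Thus $\pi_j(s)\le2p(1-p)^s$, which gives $\kappa_1\le2$. Also $\kappa_2\le1$, so $K\le4$. Policy 2 on $J_1$ earns at least $\Phi^{(1)}/10-\epsilon_T$.

For $J_2$, put $n=\lceil1/\theta\rceil$ and $S=1+\sum_{i=1}^n1/i\le2+\ln n$. We always have $\eta_j\rho_j^s\le1/(s+1)$, since $(s+1)\eta_j\rho_j^s\le\sum_{i\le s}\eta_j\rho_j^i\le1$. For $s\ge n$ the function $\eta(1-\eta)^s$ decreases on $[\theta,1]$, so $\eta_j\rho_j^s\le\theta\beta^s$ on $J_2$. Therefore

$$\sum_{s\ge0}\max_{j\in J_2}\eta_j\rho_j^s\le S.$$

Take $b_j=\eta_j/(2S)$, so that $\kappa\le1/2$. Since $\eta_j\le\delta_j\le2\eta_j$, we have $1/(4S)\le b_j/\delta_j\le1/2$. Policy 1 on $J_2$ then earns at least

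$$\{1-\exp(-2)\}\Phi^{(2)}/(8S)\ge\Phi^{(2)}/(10S).$$

The larger of the two bounds is at least $\Phi/\{10(S+1)\}-\epsilon_T$, as required.

It remains to consider computation. The relaxation is a linear programme of polynomial size. For $k\le T$, the joint law of $a$, $d_k$ and the state before shot $k$ follows from the plan by a forward recursion of polynomial size. Since $\tau(D)>k$ exactly when $d_k\le D$, these laws give every $W_m$ and $Q_{mn}$, and hence every $g_m$. ∎

## 4 The Limits of Index Policies and of the Relaxation

### 4.1 Index policies

By an *index rule* we mean a rule of the kind which is optimal for closed conflicts without departures. It assigns each Blue a number depending only on that Blue's specification and current state, and on $\beta$ and $R_d$. Red shoots at a present Blue of largest index, with ties going to the lowest label. The rule may also specify a time-independent level such that Red does not shoot when all indices are below it.

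**Theorem 8** *For every $\epsilon\in(0,1)$ there is a $\beta<1$ with the following property. For every index rule there is a closed conflict with discount rate $\beta$, $\eta_j\equiv1/2$, $R_d=0$ and two types of Blue, in which $V>0$ and the rule earns at most $\epsilon V$.*

**Comment**

The theorem covers the heuristic in equation (10) of Glazebrook *et al.* (2006), and Whittle's index wherever it exists. The conflicts concerned all fall under Theorem 1(ii). The obstacle is that the correct order for two types of Blue depends on how many of each are present.

### 4.2 Arrivals with unequal departure probabilities

**Theorem 9** *For every $\epsilon>0$ there is a conflict with deterministic arrival times, unequal departure probabilities, no risk to Red and $R_d=0$, in which $0<V\le\epsilon\Phi$ for all sufficiently large $T$.*

**Comment**

Theorem 1 rests on constant-factor comparisons with the relaxation when the departure probabilities are equal, or when there are no arrivals. By Theorem 9, no such comparison holds when both conditions are dropped. We leave open whether a different upper bound on $V$ would give a constant in Theorem 1(iv).

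## Appendix

### Proof of Lemma 2

(i) Given a policy, let Blues continue to arrive and leave after the conflict has ended, and give $y$, $v$ and $z$ their probabilistic meanings. Equation (1) follows by conditioning on the previous epoch. Advance knowledge of arrivals does not affect this, since transitions and departures are independent of the arrival times. The left side of (2) is the total probability of three disjoint events: Red shoots at $t$, she was killed by an earlier shot, or she has disengaged by $t$. The objective is her expected return before $T$.

(ii) By (1) and induction on $t$, the plan run with departures engages the Blue in state $x$ at epoch $t$ with probability $y_j(x,t)$. Given the run without departures, shot $k$ takes place in the run with departures exactly when the Blue survives $d_k$ waiting epochs. This has probability $\rho^{d_k}$. The notional shots after a fatal shot occupy each later epoch once, with the same weight as that shot, and so give the second term of $A_j(t)$. Both identities follow. For fictitious Blues they are immediate from (D1) or (D2).

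(iii) By (4), the left side equals $\sum_s\varphi(s)\sum_jA_j(t-s)$. Now use (3). ∎

### Proof of Theorem 3

Continue the process notionally after Red's death, so that the Blue responsible stays pending for ever. Let $C_i(t)$ be the event that Blue $i$ calls at some age $u$ with

$$0\le t-a_i-u<\tau_i(u).$$

This event depends only on the record of Blue $i$, and not on which calls are granted.

Suppose that $i$ is pending at some point while the calls of epoch $t$ are being examined. Let $u$ be the age of its latest granted call. Only a new grant can restore pending status once it is lost, so $i$ has been pending since that grant. It has therefore received at least $t-a_i-u$ shots, and also fewer than $\tau_i(u)$. Hence $C_i(t)$ has occurred.

Each age is marked with probability $b_i$. So Blue $i$ calls at age $u$ with probability $b_i\rho_i^u$, independently of its arrival time and delays. Recall that $k<\tau_i(u)$ means $d_{ik}\le u$. Writing $k=t-a_i-u$, a union bound gives

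$$P\{C_i(t)\}\le E\sum_kb_i\rho_i^{\,t-a_i-k}\,I(d_{ik}\le t-a_i-k).$$

Apply (5) with $\varphi(s)=\max_{i\in J}b_i\rho_i^s$ for $s\ge0$ and $\varphi(s)=0$ otherwise. This yields

$$\sum_{i\in J}P\{C_i(t)\}\le\kappa\quad\text{for every }t.\tag{10}$$

Now fix Blue $j$ and a shot $k$ with $d_k<\infty$. Let $u$ be the first marked age with $u\ge d_k$. Given all of the Blue's record except its shocks, it calls at age $u$ with probability $\rho^u$. Given the whole record, such a call is granted with probability at least $1-\kappa$, by (10) and the independence of records.

If the call is granted, then $k<\tau(u)$, so shot $k$ is fired no later than epoch $a+u+k$. Its contribution to the expected return is therefore at least

$$(1-\kappa)\,E\big(\beta^{a+k}\gamma^ur_k;\ d_k<\infty\big).$$

For any integer $d\ge0$, the first point of $U+\mathbb N$ at or above $bd$ exceeds $bd$ by an amount uniform on $[0,1)$. Hence, given $a$, $d_k$ and $r_k$, the variable $u-d_k$ has the law of $\lfloor U/b\rfloor$. Write $1/b=n+f$, with $n$ an integer and $0\le f<1$. Then

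$$E\gamma^{\lfloor U/b\rfloor}=b\Big(\sum_{i<n}\gamma^i+f\gamma^n\Big)=\frac b\delta\{1-(1-\delta)^n(1-\delta f)\}\ge h(b/\delta).$$

Summing over $k$ and $j$ and using (4) completes the proof. ∎

### Proof of Lemma 4

Let $f_n$ be the probability that slot $n$ is open when the rule is run, with the same numbers $g_m$, after deleting Blue $j(n)$.

On $F_n$ that Blue has made no earlier call, so the runs with and without it agree up to slot $n$. By independence, if $g_n>0$ and $Z\ge0$ is a function of the record of Blue $j(n)$, then

$$E(Z;\text{ a call in slot }n\text{ is accepted})=f_nE(Z;F_n).\tag{11}$$

In general, the two runs agree up to slot $n$ unless the full run accepts an earlier call from $j(n)$. So $1-f_n$ is at most the probability of such an acceptance plus the probability that slot $n$ is not open in the full run. By (6), Markov's inequality and (11),

$$1-f_n\le\sum_{m<n,\ g_m>0}f_mQ_{mn}.$$

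Using (11) and then (7), the expected return is

$$\sum_{m:\,g_m>0}f_mW_m=\sum_{m:\,g_m>0}f_m\Big(g_m+\sum_{n>m}Q_{mn}g_n\Big)=\sum_ng_n\Big(f_n+\sum_{m<n,\ g_m>0}f_mQ_{mn}\Big)\ge\sum_ng_n.$$

Finally, (7) gives $W_m\le g_m+\sum_{n>m}Q_{mn}g_n$ for every $m$. Summing over $m$, we obtain $\sum_mW_m\le(1+K)\sum_ng_n$. ∎

### Proof of Theorem 5

First consider all the bursts called for, including those at epochs $t\ge T$, as though every one were fired.

The choice of $p$ gives $\sum_u\pi(u)\gamma^u=1/2$. By (8) and the lack of memory of $\pi$, for every $d\ge0$,

$$\sum_u\pi(u)\gamma^uP(D\ge d\mid u)=\tfrac12\gamma^d\sum_{u\ge d}\pi(u)+\tfrac12\gamma^d\sum_{u<d}\pi(u)=\tfrac12\gamma^d.$$

A call at age $u$ has probability $\pi(u)\rho^u$, and its burst fires shot $k$ at epoch $a+u+k$ if $D\ge d_k$. By (4), the bursts therefore have total expected return $\frac12\sum_{j\in J}\Phi_j$.

Next we bound the demand on Red. A shot of delay $d$ belongs to a burst called at age $u$ with probability $\pi(u)\rho^uP(D\ge d\mid u)$.

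- If $u=d+s$ with $s\ge0$, this probability is at most $\rho^d\pi(s)\rho^s$.
- If $u=d-s$ with $s\ge1$, it is at most $\frac12p\rho^{d-s}\gamma^s\le\frac12\rho^d\delta\beta^s$.

Apply (5) with

$$\varphi(s)=\max_{j\in J}\pi_j(s)\rho_j^s\quad(s\ge0),\qquad \varphi(-s)=\tfrac12\beta^s\max_{j\in J}\delta_j\quad(s\ge1).$$

It follows that the expected number of bursts occupying any given epoch is at most $\kappa_1+\kappa_2$.

Each Blue calls with probability at most $\sum_u\pi(u)\rho^u\le\min(1,\kappa_1)$. Hence $\sum_{m<n}Q_{mn}\le K$ for every slot $n$.

The calls at epochs $t\ge T$ account for expected return at most $(\kappa_1+\kappa_2)\sum_{t\ge T}\beta^tR^*\le K\epsilon_T$. Thus

$$\sum_mW_m\ge\tfrac12\sum_{j\in J}\Phi_j-K\epsilon_T,$$

and Lemma 4 gives the result. ∎

### Proof of Lemma 6

Use a policy for the original conflict in the undiscounted version. A return at epoch $t$ which follows $n$ earlier shots now has weight $\beta^n$, the probability of surviving the added risk, in place of $\beta^t$. Since $n\le t$, Lemma 2(i) gives $\Phi'\ge V-\epsilon_T$.

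Conversely, take a policy for the undiscounted version and run it as though the added risk never materialised. Skip every epoch at which it holds fire. For each skipped epoch, declare each remaining Blue $j$ to have left with probability $\eta_j$, and ignore such Blues afterwards. This is possible because no real Blue arrives after time 0. An action which follows $n$ shots is then taken at real epoch $n$, and again has weight $\beta^n$. The expected returns are equal.

For Policy 1, the skipped epochs up to the next call can be simulated in one step, since the time to each Blue's first shock is geometric. With the rate used in Theorem 1(ii), each Blue makes $b/\eta=3/7$ calls on average, so this simulation takes polynomial expected work. ∎

### Proof of Theorem 7

By (9), Blue $j$ calls with allowance $d$ with probability $\frac12\eta_j\rho_j^d$ if $d<2T$, and with probability $\frac12\rho_j^{2T}$ if $d=2T$. These events are independent of its delays and returns. Hence

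$$P(\text{Blue }j\text{ calls with allowance at least }d)=\tfrac12\rho_j^d,\qquad0\le d\le2T.\tag{12}$$

By (4) with $\beta=1$, it follows that $\sum_mW_m=\Phi'/2$.

Fix a slot $n=(d,j)$ and let $s=\lfloor d/2\rfloor$. Bursts in earlier slots contain only shots of delay at most $d$. By (12), (4) and (3),

$$\sum_{m<n}E\{\min(\tau_m,s+1);F_m\}\le\tfrac12\sum_iE\sum_{k\le s}\rho_i^{d_{ik}}I(d_{ik}\le d)\le\tfrac12\sum_{t=0}^{d+s}\sum_iA_i(t)\le\tfrac12(d+s+1).$$

Since $d\le2s+1$, this is at most $\frac32(s+1)$. Also, Blue $j$ calls with total probability $1/2$. Thus Lemma 4 applies with $K=2$, and the return is at least $\Phi'/6$. ∎

### Proof of Theorem 8

Write $\mathrm{Bin}(n,p)$ for a binomial variable. Choose the following in turn:

1. an integer $m$ with $2^{-m}\le\epsilon/3$, and $n$ with $P\{\mathrm{Bin}(n,2^{-m})<m\}\le\epsilon/3$;
2. $r=\epsilon/(3n)$, and an integer $M\ge4/(r\epsilon)$;
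3. $n'$ with $P\{\mathrm{Bin}(n',2^{-M})\ge M\}\ge1/2$, and $\beta<1$ with $\beta^M\ge1/2$.

A *lethal* Blue yields 1 when engaged, and kills Red. A *harmless* Blue yields $r$ on its first shot and nothing afterwards, and never kills Red. Let $L_j$ be as in Section 3.4.

If at least $l$ harmless Blues have $L_j\ge l$, then under any policy a harmless Blue not yet engaged is present at each epoch $t<l$. This is because at most $t$ of them have been engaged before epoch $t$.

Suppose first that the rule gives the lethal Blue an index at least that of a new harmless Blue. Take one lethal Blue, with the lowest label, and $n'$ harmless Blues. The rule either shoots at the lethal Blue at once or never shoots, and so earns at most 1. Shooting at new harmless Blues while any remain earns at least $\frac12rM\beta^M\ge1/\epsilon$.

Otherwise take one lethal Blue and $n$ harmless Blues, so that $V\ge1$. The rule earns at most $nr=\epsilon/3$ from the harmless Blues. It can engage the lethal Blue only when no new harmless Blue is present. Doing so before epoch $m$ has probability at most $\epsilon/3$, by the choice of $n$. Doing so later has probability at most $2^{-m}\le\epsilon/3$, since the lethal Blue must still be present. The rule therefore earns at most $\epsilon$. ∎

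### Proof of Theorem 9

*The Blues.* Identify the Blues with the leaves of a complete binary tree of depth $m$. Each internal vertex $w$ has a positive integer $\ell_w$, chosen below. A Blue must *clear* its $m$ ancestors in order, starting with its parent. At $w$ it first receives one *test* shot. With probability 1/2 it fails and is worthless thereafter. Otherwise $\ell_w$ further shots clear $w$. A shot which clears the root yields 1, and all other shots yield nothing.

*The timetable.* Associate a block of epochs with each vertex. The block of a leaf is empty. The block of an internal vertex $w$, with left and right children $w'$ and $w''$, consists of the following in order:

1. the block of $w'$ and then the block of $w''$;
2. one test epoch for the Blues in the subtree of $w'$, and one for those in the subtree of $w''$;
3. $\ell_w$ final epochs.

Write $B_w$ for the length of this block. The root's block starts at time 0, and each Blue arrives at the position of its empty block.

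Plan to shoot at Blue $j$, unless it has failed, in its test epoch and the final epochs of each ancestor. Its total waiting time is then at most

$$H_j=m+\sum B_{w''},$$

where the sum is over right siblings $w''$ of vertices on the path from $j$ to the root. Put $\eta_j=1/(4H_j)$, choose a positive integer $L_j^*$ with $\rho_j^{L_j^*}\le4^{-m}/m$, and set

$$\ell_w=B_{w'}+B_{w''}+\max_{j\text{ below }w}L_j^*.$$

These definitions are not circular: at each vertex, treat the right subtree first, then the left subtree, and then the vertex itself. Finally choose $\beta<1$ with $\beta^{B_{\rm root}}\ge2/3$.

*The relaxation.* At a vertex of height $l$, each test epoch is shared by $2^{l-1}$ Blues, each engaged with probability at most $2^{-(l-1)}$. Each final epoch is shared by $2^l$ Blues, each engaged with probability at most $2^{-l}$. The plans therefore satisfy (2). Since $\rho_j^{H_j}\ge3/4$, for $T\ge B_{\rm root}$ we obtain

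$$\Phi\ge2^m\cdot2^{-m}\cdot\tfrac34\cdot\tfrac23=\tfrac12 .$$

*The optimal return.* Let $L_j$ be the total number of waiting epochs which Blue $j$ would survive, and let $G$ be the event that $L_j<L_j^*$ for all $j$. Its complement has probability at most $2^{-m}/m$. As the total return never exceeds $2^m$, the complement contributes at most $1/m$ under any policy.

On $G$, at most one Blue clears any vertex $w$. To see this, suppose that $i$ clears $w$ and that $j$ does so later. Their arrival times differ by at most $B_{w'}+B_{w''}$. So at least $L_j^*$ of the $\ell_w$ shots with which $i$ cleared $w$ were fired while $j$ was waiting. Blue $j$ survived all these epochs, contrary to $G$.

Now attach an independent fair coin to each edge of the tree. Let the coin on the edge from a child to $w$ decide the first test at $w$ of a Blue from that child's subtree, and use fresh coins for any other tests. This gives the correct law under every policy.

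On $G$ there is at most one test for each edge. The return on $G$ is therefore at most 1, and is zero unless all coins on some path from a leaf to the root are successes. Let $q_m$ be the probability that such a path exists. It satisfies the usual recursion for a critical branching process,

$$q_0=1,\qquad q_{l+1}=1-(1-q_l/2)^2=q_l(1-q_l/4).$$

Hence $1/q_{l+1}\ge1/q_l+1/4$, and so $q_m\le4/m$. It follows that $V\le5/m\le(10/m)\Phi$. Also $V>0$, since Red may engage one Blue continuously from its arrival. Taking $m\ge10/\epsilon$ completes the proof. ∎
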